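# Which Value Functions Does Neural GTD Learn Off-policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the neural gradient temporal difference (GTD) algorithm, which is designed to minimize the mean squared Bellman error (MSBE), recovers the value function. Consider a $D$-dimensional state space, a discount factor $\gamma$, and importance ratios at most $\bar\rho$, with $\gamma^2\bar\rho>1$. We prove that a continuous value function is learned under all dynamics if and only if it has
$$\sigma_\star=D\Big(\frac12-\frac{\log(1/\gamma)}{\log\bar\rho}\Big)$$
derivatives in a precise Besov sense. We also find the exact worst-case rate in the training time, without Bellman completeness or concentrability. Below the threshold, we give an example with smooth dynamics and nonnegative rewards in which the Bellman error vanishes while the network converges to a function that is negative almost everywhere.

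## 1 Introduction

Off-policy evaluation estimates the value function of a target policy from transitions generated by a behavior policy. Wai et al. [2020] extended the GTD2 method of Sutton et al. [2009] to a pair of wide 2-layer ReLU neural networks (NNs). A primal NN models the value function and a dual NN models its Bellman residual. They showed that this *neural GTD* algorithm globally minimizes a regularized MSBE, up to a term measuring how well the dual NN represents all Bellman residuals.

The MSBE, however, is a surrogate. The value function is the unique *bounded* solution of the Bellman equation, and off-policy there may be other square-integrable solutions. Wide NNs can approximate all of them. We therefore ask for which value functions neural GTD finds the right solution. The answer has three parts.

- We bound the value error at training time $T$ by $\mathcal O(T^{-(\sigma-\sigma_\star)/(D+1)})$ when the value function has smoothness $\sigma$. The transition kernel needs no regularity, and the dual NN need not represent any Bellman residual.
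- We show that this exponent is exact, and we characterize the continuous functions that are learned under all dynamics. Already for $D=4$, this class can exclude a single ReLU neuron.
- We exhibit a phase transition when the target dynamics are the power method. For small $\gamma$, neural GTD learns the discounted sum of future rewards. For large $\gamma$, it learns *minus a weighted sum of past rewards*.

**Related Works** On-policy TD learning has been analyzed for wide NNs by Cai et al. [2019] and Cayci et al. [2021]. Berthier et al. [2022] treat kernels, including value functions outside the reproducing kernel Hilbert space (RKHS). On-policy, the Bellman operator contracts in $L^2$ and no threshold arises.

Off-policy bounds on the value error have used further assumptions. Uehara et al. [2021] use completeness-type conditions. Chen and Qi [2022] prove well-posedness in $L^2$ for bounded transition densities. Completeness is avoided by the tournament of Xie and Jiang [2021], again for bounded transition densities, and by the reweighting method of van der Laan and Kallus [2025], for bounded occupancy ratios. None of these conditions follows from a bound on the importance ratio.

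On the negative side, Fujimoto et al. [2022] show that the Bellman error can be a poor proxy for the value error. Closest to our example, You et al. [2025] count the spurious solutions of the Bellman optimality equation in linear-quadratic control and observe experimentally that NNs find them. We prove convergence to a spurious solution in discounted policy evaluation, and determine exactly which value functions are immune to failure.

Our proofs borrow three ideas. The first is the saddle point analysis of stochastic gradient methods [Nemirovski et al., 2009, Liu et al., 2015], combined with NN linearization. The second is that local averaging preserves the Bellman contraction [Gordon, 1995, Xie and Jiang, 2021]. The third is the comparison with a smoothed target, familiar from regularization in Hilbert scales [Natterer, 1984].

## 2 Markov Decision Process

Consider a Markov decision process (MDP) with state space $\mathsf S$, reward $\mathrm R(s,a)$ and discount factor $\gamma\in(0,1)$. Let $\pi$ and $\Pi$ be the target and behavior policies, and let $\rho(a|s)=\pi(a|s)/\Pi(a|s)$. Each state has an encoding $x_s\in\mathbb R^d$, and $\mu$ is a probability measure on $\mathsf S$.

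**H1.** *$\mathsf S$ is a compact connected smooth manifold of dimension $D\ge1$ without boundary. The map $s\mapsto x_s$ embeds it smoothly in an open hemisphere of the unit sphere. The measure $\mu$ has a smooth positive density.*

The hemisphere condition amounts to giving the neurons a bias input.

**H2.** *The measure $\mu$ is stationary under $\Pi$, $|\mathrm R|\le1$, and $\pi(\cdot|s)\le\bar\rho\,\Pi(\cdot|s)$ for all $s$.*

We fix $(\mathsf S,x,\mu,\gamma,\bar\rho)$ satisfying H1. An MDP with two policies satisfying H2 is called an *admissible problem*. Constants $C,c>0$ may depend on the fixed data and on smoothness indices, but not on the admissible problem or the algorithm's parameters. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm.

Let $\mathrm P$ and $r$ be the transition kernel and mean reward under $\pi$. Define
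$$V=\sum_{k\ge0}\gamma^k\mathrm P^kr,\qquad A=I-\gamma\mathrm P,\qquad \delta_f=Af-r .$$
The value function $V$ solves the Bellman equation $\delta_V=0$, and the MSBE of $f$ is $\frac12\|\delta_f\|^2$. H2 implies
$$\mu\mathrm P\le\bar\rho\,\mu, \tag{1}$$
so $\|\mathrm Pf\|\le\sqrt{\bar\rho}\,\|f\|$.

**Remark 1.** *For $\bar\rho>1$, every kernel satisfying (1), with any $|r|\le1$, comes from an admissible problem with two actions. The first action follows $\mathrm P$. The second resets the state according to $(\bar\rho\mu-\mu\mathrm P)/(\bar\rho-1)$. The policy $\pi$ always takes the first action, and $\Pi$ takes it with probability $1/\bar\rho$. The behavior chain is then uniformly ergodic.*

### 2.1 Off-policy Evaluation with Primal and Dual NNs

Both NNs have the form $f(s,\theta)=m^{-1/2}\sum_{i=1}^m b_i\,\mathrm{ReLU}(x_s^\top\theta^{(i)})$, and only $\theta$ is trained.

**H3.** *The width $m$ is even. For $i\le m/2$, the vectors $\theta_0^{(i)}\sim\mathcal N(0,I_d/d)$ are independent, $\theta_0^{(i+m/2)}=\theta_0^{(i)}$, and $b_i=-b_{i+m/2}=1$.*

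Neural GTD is stochastic gradient descent-ascent on
$$\mathcal L(f,g)=\langle g,\delta_f\rangle-\tfrac12\|g\|^2,$$
whose maximum over $g\in L^2(\mu)$ is the MSBE. Both parameter vectors are projected onto $S_B=\{\theta:|\theta-\theta_0|\le B\}$.

> **Algorithm 1** (Neural GTD). Set $w_0=\theta_0$. For $k=0,\dots,n-1$:
>
> 1. Draw a fresh transition $(s_k,a_k,s_k')$ with $s_k\sim\mu$ and $a_k\sim\Pi(\cdot|s_k)$.
> 2. Let $\tilde\delta_k(\theta)=\rho(a_k|s_k)\{f(s_k,\theta)-\gamma f(s_k',\theta)-\mathrm R(s_k,a_k)\}$.
> 3. Update
> $$\theta_{k+1}=\mathcal P_{S_B}\{\theta_k-\beta f(s_k,w_k)\nabla\tilde\delta_k(\theta_k)\},$$
> $$w_{k+1}=\mathcal P_{S_B}\{w_k+\beta(\tilde\delta_k(\theta_k)-f(s_k,w_k))\nabla f(s_k,w_k)\}.$$
>
> Return $f(\cdot,\frac1n\sum_{k<n}\theta_k)$.

We call $T=\beta n$ the *training time*. For each $T\ge1$, let $f_T$ be the output under any choice of parameters with
$$B\ge\sqrt T,\qquad n\ge B^8,\qquad m\ge B^{26}. \tag{2}$$
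Our upper and lower bounds hold for all such choices. The failures below are therefore not caused by too few samples, too few neurons or a small radius.

**Remark 2.** *The updates are those of [Wai et al., 2020, Algorithm 1] with i.i.d. samples and no regularization. We make two changes. We return the average iterate instead of a random one. We also pair the neurons so that $f(\cdot,\theta_0)=0$, as in [Cayci et al., 2021].*

## 3 Finding the Value Function

We assume H1–H3 and (2) throughout. Choose a Riemannian metric with volume measure $\mu$, and let $\Lambda\ge0$ be its Laplacian. Let $H^\sigma$ be the Sobolev space with norm $\|(I+\Lambda)^{\sigma/2}u\|$. For $j\ge0$, let $\Delta_j$ be the spectral projection of $(I+\Lambda)^{1/2}$ on $[2^j,2^{j+1})$. We measure smoothness by the Besov $B^\sigma_{2,\infty}$ norm
$$|u|_\sigma=\sup_{j\ge0}2^{j\sigma}\|\Delta_ju\|\le\|u\|_{H^\sigma}.$$
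Set
$$\kappa=\frac{D+1}2,\qquad \alpha=\frac{D\log(1/\gamma)}{\log\bar\rho},\qquad \sigma_\star=\max\Big\{0,\frac D2-\alpha\Big\},$$
with $\sigma_\star=0$ if $\bar\rho=1$. Then $\sigma_\star>0$ exactly when $\gamma^2\bar\rho>1$.

### 3.1 Convergence above the Threshold

**Theorem 3.1.** *Let $\gamma^2\bar\rho\ne1$ and $0<\sigma<\kappa$. For every admissible problem and every $T\ge1$,*
$$\mathbb E\|f_T-V\|\le C\,(1+|V|_\sigma)\,T^{-\frac{\sigma-\sigma_\star}{D+1}}. \tag{3}$$
*If $\gamma^2\bar\rho<1$, then $\mathbb E\|f_T-V\|\to0$ for every admissible problem.*

The expectation is over the samples and the initialization. There is no counterpart of the dual approximation error $\mathsf c_{\mathsf{nn}}$ of [Wai et al., 2020, H4], although $\mathrm Pf$ may be merely measurable for smooth $f$.

### 3.2 Sharpness of the Threshold

**Theorem 3.2.** *Let $\gamma^2\bar\rho>1$.*

*(i) Let $V$ be continuous with $\|V\|_\infty\le\frac12$. Then $\mathbb E\|f_T-V\|\to0$ for every admissible problem with value function $V$ if and only if*
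$$2^{j\sigma_\star}\|\Delta_jV\|\to0\qquad\text{as }j\to\infty. \tag{4}$$

*(ii) Let $0<\sigma<\kappa$. For every sufficiently large $T$, there is an admissible problem with $\|V\|_{H^\sigma}\le1$ and*
$$\mathbb E\|f_T-V\|\ge c\,T^{-\frac{\sigma-\sigma_\star}{D+1}}.$$

**Discussion of Theorems 3.1 and 3.2.** Off-policy sampling costs exactly $\sigma_\star$ derivatives. This is the critical exponent of the embedding $H^\sigma\subset L^p$, where $p$ solves $\gamma\bar\rho^{1/p}=1$. For $\sigma<\sigma_\star$, the worst-case error grows polynomially with training.

For example, $\gamma=0.9$ and $\bar\rho=5$ give $\sigma_\star\approx0.43D$. A ReLU neuron whose kink crosses $\mathsf S$ transversally is not in $H^{3/2}$, so it violates (4) for $D\ge4$. The obstruction belongs to the method: state aggregation on finer and finer partitions recovers every continuous $V$ [Gordon, 1995].

### 3.3 A Smooth Example

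Let $D\ge2$, let $\mathsf S$ be the unit sphere of $\mathbb R^{D+1}$ with uniform $\mu$, and let $x_s=(s,1)/\sqrt2$. Write $s=(s_1,s_\perp)$. For $\lambda>1/\gamma$, let the target dynamics and reward be
$$F(s)=\frac{(\lambda s_1,s_\perp)}{|(\lambda s_1,s_\perp)|},\qquad r(s)=s_1^2 .$$
Thus $F$ is one step of the power method. Condition (1) holds with $\bar\rho=\lambda^D$, so Remark 1 gives an admissible problem. The Bellman equation has the two solutions
$$V=\sum_{k\ge0}\gamma^k\,r\circ F^k,\qquad V^-=-\sum_{k\ge1}\gamma^{-k}\,r\circ F^{-k}.$$
Both lie in $L^2(\mu)$, and $V^-<0<V$ almost everywhere.

**Theorem 3.3.** *In this example $\mathbb E\|\delta_{f_T}\|\le CT^{-\sigma_\star/(D+1)}$. Moreover, with $\vartheta=|D-1-4\alpha|/(2D+2)$,*
$$\mathbb E\|f_T-V\|\le CT^{-\vartheta}\quad\text{if }\gamma^4\lambda^{D-1}<1,$$
$$\mathbb E\|f_T-V^-\|\le CT^{-\vartheta}\quad\text{if }\gamma^4\lambda^{D-1}>1 .$$
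*In both cases $\vartheta>0$.*

For $D=\lambda=2$, the importance ratios are at most $4$, and the limit changes sign at $\gamma=2^{-1/4}\approx0.84$. The Bellman operator here maps every Sobolev space into itself, so closedness of the function space does not prevent the failure.

The same conclusions hold for exact optimization. Let $\mathcal H$ be the RKHS of the neural tangent kernel
$$\mathsf k(s,s')=x_s^\top x_{s'}\,\mathbb P\big(x_s^\top\theta_0^{(1)}>0,\ x_{s'}^\top\theta_0^{(1)}>0\big).$$
Its ball $\mathcal H_B$ of radius $B$ is the infinite-width limit of the NN class.

**Corollary 3.1.** *Let $f^B$ minimize either the MSBE or $\max_{g\in\mathcal H_B}\mathcal L(\cdot,g)$ over $\mathcal H_B$. Theorem 3.2(i) and the limits in Theorem 3.3 hold for $f^B$ as $B\to\infty$.*

## 4 Proof Outline

This section states the two main lemmas and explains the lower bound. Complete proofs are in the appendices. Put $N=T^{1/(D+1)}$, so that $N^\kappa=\sqrt T$. This is the frequency that the NNs resolve at time $T$. Define
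$$\|g\|_+^2=\|g\|^2+N^{-2\kappa}\|g\|_{\mathcal H}^2,\qquad \|u\|_-=\sup_{\|g\|_+\le1}\langle g,u\rangle\le\|u\|,$$
$$K(U)=N^{-\kappa}+\min_{h\in\mathcal H}\big\{\|U-h\|+N^{-\kappa}\|h\|_{\mathcal H}\big\}.$$

**Implicit Bias.** Neural GTD competes with *every* solution of the Bellman equation, including the smoothest one.

**Lemma 4.1.** *There is a random $\tilde f\in\mathcal H$ such that*
$$Q:=\|f_T-\tilde f\|+\|\delta_{\tilde f}\|_-+N^{-\kappa}\|\tilde f\|_{\mathcal H}$$
*satisfies $\mathbb EQ\le CK(U)$ for every $U\in L^2(\mu)$ with $\delta_U=0$.*

**Stability without Completeness.** The dual NN controls only the weak norm $\|\cdot\|_-$ of the residual. This norm sees local averages at scale $1/N$, which is enough for a maximum principle.

**Lemma 4.2.** *If $\gamma^2\bar\rho\ne1$, then every $e\in\mathcal H$ satisfies*
$$\|e\|\le CN^{\sigma_\star}\big(\|Ae\|_-+N^{-\kappa}\|e\|_{\mathcal H}\big).$$

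The proof bounds $\|e\|_\infty$ at a cost of $N^{D/2}$, and then averages $|e|$ over larger and larger sets. Each enlargement by a factor $\bar\rho$ gains a factor $\gamma$. Passing from measure $N^{-D}$ to measure $1$ gains $N^{-\alpha}$ in total.

**A Smoother Spurious Solution.** Under the contraction $y\mapsto\bar\rho^{-1/D}y$, the function $u=|y|^{-\alpha}$ solves $u=\gamma\mathrm Pu$, and its smoothness is $\sigma_\star$. Given $V$, we build dynamics with a second Bellman solution whose only singularity has this form. If $V$ is rougher than that solution, Lemma 4.1 keeps the output away from $V$.

## 5 Conclusions

We have characterized the continuous value functions that over-parameterized neural GTD learns under all admissible dynamics. Above the threshold, a dual NN of the same size as the primal NN suffices. Below it, even exact MSBE minimization can fail.

Our rates are sharp in the training time. The exponents in (2) are not optimized, and we do not claim optimal sample complexity. Markov samples, unpaired initialization and the boundary case $\gamma^2\bar\rho=1$ are not treated.

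## A Proof of Theorem 3.1

We first collect three facts about the function spaces.

**(F1)** *$\mathcal H=H^\kappa$, with equivalent norms.*

On the full sphere of $\mathbb R^d$, the kernel is $t(\pi-\arccos t)/(2\pi)$ with $t=x^\top x'$. Its eigenvalue on harmonics of degree $k$ is $\asymp(1+k)^{-d}$ for $k=1$ and for even $k$, and is zero otherwise [Bietti and Mairal, 2019, proof of Proposition 5, the term $u\kappa_0(u)$]. Its RKHS is thus the sum of the linear functions and the even functions in $H^{d/2}$.

The space $\mathcal H$ consists of the restrictions of these functions to $\mathsf S$, with the quotient norm. By the trace theorem, restriction maps $H^{d/2}$ boundedly onto $H^{d/2-(d-1-D)/2}(\mathsf S)=H^\kappa$. Any extension can be cut off inside the hemisphere and reflected evenly, which proves the claim.

Spectral calculus and the Gagliardo–Nirenberg inequality $\|g\|_\infty\le C\|g\|^{1-D/(2\kappa)}\|g\|_{H^\kappa}^{D/(2\kappa)}$ now give, uniformly in $N\ge1$,
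$$\|g\|_\pm\asymp\|(I+\Lambda/N^2)^{\pm\kappa/2}g\|,\qquad \|g\|_\infty\le CN^{D/2}\|g\|_+. \tag{5}$$

**(F2)** *Let $0<\sigma<\kappa$. Then $K(U)\le N^{-\kappa}+C|U|_\sigma N^{-\sigma}$. If $2^{j\sigma}\|\Delta_jU\|\to0$, then $K(U)=o(N^{-\sigma})$.*

Indeed, $h=\sum_{2^j\le N}\Delta_jU$ gives $K(U)\le N^{-\kappa}+C\sum_j\min\{1,(2^j/N)^\kappa\}\|\Delta_jU\|$.

**(F3)** *Let $\lambda>1$ and $0\le i_0<\sigma<i_1$. If $\|u_k\|_{H^i}\le C\lambda^{k(i-\sigma)}$ for $i\in\{i_0,i_1\}$ and all $k\ge0$, then $\sum_ku_k$ converges in $L^2$ and $|\sum_ku_k|_\sigma<\infty$.*

Indeed, $2^{j\sigma}\|\Delta_ju_k\|\le C\min_i(\lambda^k2^{-j})^{i-\sigma}$, whose sum over $k$ is bounded uniformly in $j$.

To prove the theorem, let $h$ attain the minimum in $K(V)$ and put $e=\tilde f-h$. Since $Ae=\delta_{\tilde f}-A(h-V)$,
$$\|Ae\|_-+N^{-\kappa}\|e\|_{\mathcal H}\le Q+CK(V).$$
Lemma 4.2, together with Lemma 4.1 for $U=V$, yields
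$$\mathbb E\|f_T-V\|\le CN^{\sigma_\star}K(V). \tag{6}$$
Now (3) follows from (F2). If $\gamma^2\bar\rho<1$, then $\sigma_\star=0$, and $K(V)\to0$ because $\mathcal H$ is dense in $L^2$. ∎

### A.1 Proof of Lemma 4.1

Let $h$ minimize $\|\delta_h\|^2+\|h\|_{\mathcal H}^2/T$, and let $\varepsilon^2$ be the minimum plus $1/T$. Comparison with $h=0$ gives $\|h\|_{\mathcal H}\le\sqrt T\le B$ and $1/T\le\varepsilon^2\le2$. If $\delta_U=0$, then $\|\delta_{h'}\|\le C\|h'-U\|$ for all $h'$, so $\varepsilon\le CK(U)$. It suffices to prove $\mathbb EQ\le C\varepsilon$.

**Linearization.** Define
$$\phi(s)=\nabla f(s,\theta_0),\qquad \hat f_u(s)=u^\top\phi(s),\qquad \psi(s)=\sup_{\theta\in S_B}|\nabla f(s,\theta)-\phi(s)|.$$
We have $|\nabla f|\le1$ and $f(\cdot,\theta_0)=0$. Integrating along a segment shows that, for $|u|\le B$,
$$|f(s,\theta_0+u)|\le B,\qquad |f(s,\theta_0+u)-\hat f_u(s)|\le B\psi(s).$$
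The quantity $|\nabla f(s,\theta)-\phi(s)|^2$ is the fraction of neurons whose activation at $s$ has changed. Among the neurons with $|x_s^\top\theta_0^{(i)}|>\tau$, at most $B^2/\tau^2$ can change. Hence $\mathbb E\psi(s)^2\le C\tau+B^2/(m\tau^2)$. Taking $\tau=B^{-8}$ gives
$$\mathbb E\psi(s)^2\le CB^{-8}\quad\text{for every }s. \tag{7}$$

**Passing to infinite width.** Let $\omega_m$ be the Hausdorff distance in $L^2(\mu)$ between the compact convex sets $\{\hat f_u:|u|\le1\}$ and $\mathcal H_1$. Their support functions are $\langle g,\mathsf K_mg\rangle^{1/2}$ and $\langle g,\mathsf Kg\rangle^{1/2}$. Here $\mathsf K_m$ and $\mathsf K$ are the integral operators with kernels $\phi(s)^\top\phi(s')$ and $\mathsf k(s,s')$. The first kernel is an average of $m/2$ independent terms, each bounded by $1$ and with mean $\mathsf k$. Therefore
$$\mathbb E\omega_m^4\le\mathbb E\|\mathsf K_m-\mathsf K\|_{\rm HS}^2\le2/m. \tag{8}$$
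By scaling, there is $u^\circ$ with $|u^\circ|\le\|h\|_{\mathcal H}$ and $\|\hat f_{u^\circ}-h\|\le B\omega_m$.

**The descent-ascent inequality.** Write $z_k=(u_k,v_k)=(\theta_k-\theta_0,w_k-\theta_0)$. Then $z_{k+1}$ is the projection of $z_k-\beta G_k$, where $G_k$ is read off from Algorithm 1. Let $\hat G_k$ be the same expression with $f$ and $\nabla f$ replaced by $\hat f$ and $\phi$. Then
$$|G_k|+|\hat G_k|\le CB,\qquad |G_k-\hat G_k|\le CB\big(\psi(s_k)+\psi(s_k')\big).$$
The samples are independent of the initialization, so (7) gives $\mathbb E|G_k-\hat G_k|\le CB^{-3}$.

Given the initialization and the past, $\hat G_k$ has mean $\Phi_k=(\nabla_u,-\nabla_v)\mathcal L(\hat f_u,\hat f_v)|_{z_k}$. Thus $\xi_k=\hat G_k-\Phi_k$ is a martingale difference with $|\xi_k|\le CB$. For $z=(u^\circ,v)$ with $|v|\le B$, convexity in $u$ and concavity in $v$ give
$$\Phi_k^\top(z_k-z)\ge\mathcal L(\hat f_{u_k},\hat f_v)-\mathcal L(\hat f_{u^\circ},\hat f_{v_k})\ge\mathcal L(\hat f_{u_k},\hat f_v)-\tfrac12\|\delta_{\hat f_{u^\circ}}\|^2 .$$
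Sum the inequalities $|z_{k+1}-z|^2\le|z_k-z|^2-2\beta G_k^\top(z_k-z)+\beta^2|G_k|^2$. For $j\le n$ and all $|v|\le B$, we get
$$|u_j-u^\circ|^2+2\beta\sum_{k<j}\mathcal L(\hat f_{u_k},\hat f_v)\le|v|^2+Y_j, \tag{9}$$
where $Y_j=|u^\circ|^2+T\|\delta_{\hat f_{u^\circ}}\|^2+Z_j$ and
$$Z_j=\beta^2\sum_{k<j}|G_k|^2+2\beta\Big|\sum_{k<j}\xi_k^\top z_k\Big|+4\beta B\Big|\sum_{k<j}\xi_k\Big|+8\beta B\sum_{k<j}|G_k-\hat G_k| .$$
By (2),
$$\mathbb EZ_j\le C\big(T^2B^2/n+TB^2/\sqrt n+T/B^2\big)\le C.$$
Together with (8) and the choice of $u^\circ$, this gives $\mathbb EY_j\le CT\varepsilon^2$.

**Bounding $Q$.** Let $\bar u=\frac1n\sum_{k<n}u_k$. Let $\tilde f$ be the $L^2$ projection of $\hat f_{\bar u}$ onto $\mathcal H_{|\bar u|}$, so that $\|\tilde f-\hat f_{\bar u}\|\le B\omega_m$. By (7) and (8),
$$\mathbb E\|f_T-\tilde f\|\le CB^{-3}\le C\varepsilon .$$
Taking $v=0$ in (9) gives $\mathbb E|u_j|^2\le CT\varepsilon^2$, and so $\mathbb E\|\tilde f\|_{\mathcal H}\le CN^\kappa\varepsilon$.

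Finally, let $g\in\mathcal H_B$. Choose $v$ with $|v|\le\|g\|_{\mathcal H}$ and $\|\hat f_v-g\|\le B\omega_m$. The function $\mathcal L$ is affine in its first argument, and is $CB$-Lipschitz on $L^2$ balls of radius $B$. Hence (9) with $j=n$ implies
$$\langle g,\delta_{\tilde f}\rangle\le\tfrac12\|g\|_+^2+\frac{Y_n}{2T}+CB^2\omega_m .$$
Every $g$ with $\|g\|_+=\varepsilon/2$ lies in $\mathcal H_B$. Taking the supremum over these $g$, and then the expectation, gives $\frac\varepsilon2\mathbb E\|\delta_{\tilde f}\|_-\le C\varepsilon^2$. ∎

### A.2 Proof of Lemma 4.2

Put $\epsilon=\|Ae\|_-+N^{-\kappa}\|e\|_{\mathcal H}$. If $\gamma^2\bar\rho<1$, the claim follows from
$$(1-\gamma\sqrt{\bar\rho})\|e\|^2\le\langle e,Ae\rangle\le(\|e\|+\epsilon)\,\epsilon .$$
Assume now that $\gamma^2\bar\rho>1$. Let $\lambda=\bar\rho^{1/D}$, so that $\gamma=\lambda^{-\alpha}$ and $0<2\alpha<D$.

**Averaging the Bellman equation.** For $0<\eta\le1$, the resolvent $M_\eta=(I+\eta\Lambda/N^2)^{-1}$ is a self-adjoint Markov operator. Let $l=\lceil\kappa\rceil$ and $\Theta=(I-M_1)^l$. Then
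$$e=\gamma M_\eta^l\mathrm Pe+X_\eta e+y_\eta, \tag{10}$$
where
$$X_\eta=(I-M_\eta^l)(I-\Theta),\qquad y_\eta=M_\eta^lAe+(I-M_\eta^l)\Theta e .$$
The identity $(I-M_\eta)M_1=\eta M_\eta(I-M_1)$ gives
$$X_\eta=\eta\sum_{i=1}^lM_\eta^i\sum_{j=1}^l(I-M_1)^j .$$
Thus $X_\eta$ has norm at most $c_0\eta$, with $c_0=l2^{l+1}$, in any norm for which self-adjoint Markov operators are contractions.

For $x\ge0$ we have $(1+x)^\kappa(1+\eta x)^{-l}\le\eta^{-l}$ and $(1+x)^{\kappa/2}(\frac x{1+x})^l\le x^{\kappa/2}$. Applying these with $x=\Lambda/N^2$ and using (5), we obtain
$$\|y_\eta\|_+\le C\eta^{-l}\epsilon. \tag{11}$$

**The maximum.** Let $\zeta=N^{D/2}\epsilon$. Take sup norms in (10) with $\eta=(1-\gamma)/(2c_0)$. Since $e$ is bounded, (5) and (11) give $\|e\|_\infty\le C\zeta$.

**Larger sets.** For $\tau>0$, define the norm
$$\|u\|_{(\tau)}=\sup\Big\{\langle|u|,\varphi\rangle:\ 0\le\varphi\le1/\tau,\ \int\varphi\,d\mu\le1\Big\}.$$
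It has the following properties.

- It is at most $\min\{\|u\|_\infty,\tau^{-1/2}\|u\|\}$, and self-adjoint Markov operators contract it.
- $\|\mathrm Pu\|_{(\bar\rho\tau)}\le\|u\|_{(\tau)}$. Indeed, by (1), $\nu\le\mu/(\bar\rho\tau)$ implies $\nu\mathrm P\le\mu/\tau$.
- $\mu(|u|>\|u\|_{(\tau)})\le\tau$. Otherwise the normalized indicator of this set would be an allowed $\varphi$ exceeding the supremum.

Let $\tau_t=(\lambda^t/N)^D$ and $E_t=\|e\|_{(\tau_t)}$, so that $E_0\le C\zeta$. For $t\ge1$, apply (10) with $\eta=1/(c_0(t+1)^2)$:
$$\big(1-(t+1)^{-2}\big)E_t\le\gamma E_{t-1}+C(t+1)^{2l}\bar\rho^{-t/2}\zeta .$$
Since $\prod_{t\ge1}(1-(t+1)^{-2})=\frac12$ and $\gamma\sqrt{\bar\rho}>1$,
$$\gamma^{-t}E_t\le2E_0+2C\zeta\sum_{i\ge1}(i+1)^{2l}(\gamma\sqrt{\bar\rho})^{-i}\le C_1\zeta .$$
Enlarge $C_1$ so that $\|e\|_\infty\le C_1\zeta$. We have $\mu(|e|>C_1\gamma^t\zeta)\le\tau_t$ for all $t$. Splitting $\|e\|^2$ over the corresponding level sets gives
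$$\|e\|^2\le C\zeta^2\sum_{t\ge0}\lambda^{-2\alpha t}\min\{1,(\lambda^{t+1}/N)^D\}\le C\zeta^2N^{-2\alpha}.$$
The last step uses $0<2\alpha<D$: the terms increase geometrically up to $\lambda^t\approx N$ and then decrease geometrically. As $\zeta N^{-\alpha}=N^{\sigma_\star}\epsilon$, the lemma follows. ∎

## B Proof of Theorem 3.2

Sufficiency in (i) follows from (6) and (F2). Both remaining claims rest on the next lemma.

**Lemma B.1.** *Let $\gamma^2\bar\rho>1$, and let $\mathcal U\subset\mathsf S$ be open and nonempty. There is a constant $C_\star$, which may depend on $\mathcal U$, with the following property.*

*Let $V$ be continuous with $\|V\|_\infty\le\frac12$. Let $W$ be smooth and $\zeta>0$, with $\gamma\zeta\le V-W\le\zeta$. Then there is an admissible problem with value function $V$ for which the following holds at every $T\ge1$. Put*
$$\epsilon=\zeta N^{-\sigma_\star}+(1+\|W\|_{\mathcal H})N^{-\kappa}.$$
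*If some smooth $g$ vanishing on $\mathcal U$ satisfies*
$$\|g\|_+\le1,\qquad\|g\|_{H^{-\kappa}}\le N^{-\kappa},\qquad\langle g,V\rangle\ge C_\star\epsilon, \tag{12}$$
*then $\mathbb E\|f_T-V\|\ge\zeta/C_\star-C_\star\epsilon$.*

**Necessity in (i).** Suppose that (4) fails. Write $1$ as a sum of two smooth functions, each vanishing on a nonempty open set. By linearity, (4) fails for $\chi V$, where $\chi$ is one of the two. Let $\mathcal U$ be an open set on which $\chi$ vanishes. There is $c_1>0$ with $\|\Delta_j(\chi V)\|\ge c_12^{-j\sigma_\star}$ for infinitely many $j$. For these $j$, take
$$N=2^j,\qquad g=c_2\,\chi\,\frac{\Delta_j(\chi V)}{\|\Delta_j(\chi V)\|}.$$
Multiplication by $\chi$ is bounded on $L^2$ and on $H^{\pm\kappa}$. So the first two conditions in (12) hold for a small $c_2>0$ independent of $j$. Also $\langle g,V\rangle\ge c_1c_2N^{-\sigma_\star}$.

Fix $\zeta=c_1c_2/(2C_\star)$. By uniform approximation, there is a smooth $W$ with $\gamma\zeta\le V-W\le\zeta$. Then $\epsilon=(1+o(1))\zeta N^{-\sigma_\star}$, so (12) holds for infinitely many $j$. For the single problem supplied by the lemma, $\limsup_T\mathbb E\|f_T-V\|\ge\zeta/C_\star>0$.

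**Part (ii).** Fix a nonzero smooth $\chi$ that is compactly supported in a chart $y$ and vanishes on a nonempty open set $\mathcal U$. Let $\varphi=\chi\cos(Ny_1)$. The Fourier transform in the chart gives $\|\varphi\|_{H^t}\le C_tN^t$ for every real $t$. Also $\|\varphi\|\ge c$ for large $N$.

For a small constant $c_2$, take $g=c_2\varphi$ and $V=c_2N^{-\sigma}\varphi$. Then $\|V\|_{H^\sigma}\le1$ and $\|V\|_\infty\le\frac12$. The first two conditions in (12) hold, and $\langle g,V\rangle\ge c_3N^{-\sigma}$. Put
$$\zeta=\frac{c_3}{2C_\star}N^{\sigma_\star-\sigma},\qquad W\equiv-\frac{1+\gamma}2\zeta .$$
Since $\|V\|_\infty=o(\zeta)$, we have $\gamma\zeta\le V-W\le\zeta$ for large $N$. Since $\sigma,\sigma_\star<\kappa$, we have $\epsilon=(1+o(1))\zeta N^{-\sigma_\star}$. Thus (12) holds for large $N$, and $\mathbb E\|f_T-V\|\ge\zeta/(2C_\star)$. ∎

### B.1 Proof of Lemma B.1

Constants in this proof may depend on $\mathcal U$. Let $\lambda=\bar\rho^{1/D}$.

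**The singular profile.** Choose a chart $y$ inside $\mathcal U$ in which $\mu$ is a constant multiple of Lebesgue measure. Such a chart is obtained by integrating the density along one coordinate. After translating and rescaling, we may assume that the chart contains the closure of $\Omega=\{|y|<1\}$, and that $O=\mathsf S\setminus\Omega$ has $\mu(O)\ge1/\bar\rho$. Let $\Sigma=\{1/\lambda\le|y|<1\}$. Let $\nu_O$ and $\nu_\Sigma$ be $\mu$ conditioned on $O$ and on $\Sigma$.

Take a smooth $0\le\chi\le1$, compactly supported in $\Omega$ and equal to $1$ near $\{|y|\le1/\lambda\}$. Set $G=\chi\cdot(|y|^{-\alpha}-1)$. Then $G\ge0$ and $\nu_\Sigma(G)>0$. Since $\gamma\lambda^\alpha=1$,
$$\gamma G(y/\lambda)=|y|^{-\alpha}-\gamma\ge G(y)+1-\gamma\qquad(0<|y|<1). \tag{13}$$
A smooth dyadic partition around $y=0$ splits $G$ into pieces with $H^i$ norms $\mathcal O(2^{k(i+\alpha-D/2)})$. Hence $|G|_{\sigma_\star}<\infty$ by (F3) with $i_0=0$ and $i_1=D$.

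**The dynamics.** Fix $L\ge1/(1-\gamma)$ with $L\nu_\Sigma(G)\ge1+1/(\gamma\mu(\Sigma))$. Put
$$u=V-W+L\zeta G,\qquad\Gamma=\nu_\Sigma(u)-\nu_O(u)\ge\frac\zeta{\gamma\mu(\Sigma)}.$$
We have $u/\gamma\ge\zeta\ge\nu_O(u)$. Define $\mathrm P$ as follows.

- From $y\in\Omega\setminus\{0\}$, move to $y/\lambda$ with probability $\dfrac{u(y)/\gamma-\nu_O(u)}{u(y/\lambda)-\nu_O(u)}$. This lies in $[0,1]$, because (13) gives $\gamma u(y/\lambda)>u(y)$.
- From $s\in O$, draw the next state from $\nu_\Sigma$ with probability $(u(s)/\gamma-\nu_O(u))/\Gamma$. This lies in $[0,\mu(\Sigma)]$.
- In all remaining cases, draw the next state from $\nu_O$.

The density of $\mu\mathrm P$ with respect to $\mu$ is at most $\lambda^D$ on $\{|y|<1/\lambda\}$, at most $1$ on $\Sigma$, and at most $1/\mu(O)$ on $O$. So (1) holds. With $r=AV$ we have $|r|\le1$, and Remark 1 gives an admissible problem with value function $V$.

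By construction, $u=\gamma\mathrm Pu$ almost everywhere. Therefore $U=V-u=W-L\zeta G$ also solves the Bellman equation. By (F2), $K(U)\le C\epsilon$. Lemma 4.1 then gives $\mathbb EQ\le C\epsilon$.

**Testing the residual.** Let $e=\tilde f-V$ and $b=(\nu_\Sigma(e)-\nu_O(e))/\Gamma$. On $O$ we have $\gamma\mathrm Pe=b'+b(V-W)$, where $b'=\gamma\nu_O(e)-\gamma b\,\nu_O(u)$. These scalars satisfy
$$\zeta|b|+|b'|\le C\|e\|\le C(1+\|\tilde f\|_{\mathcal H}).$$
Since $\delta_{\tilde f}=Ae$, on $O$ we get
$$(1+b)(V-W)=\tilde f-W-b'-\delta_{\tilde f}.$$
Pair this with $g$, which vanishes outside $O$:
$$|1+b|\,|\langle g,V-W\rangle|\le N^{-\kappa}\|\tilde f-W-b'\|_{H^\kappa}+\|\delta_{\tilde f}\|_-\le C(Q+\epsilon).$$
Also $|\langle g,W\rangle|\le C\epsilon$. For $C_\star$ large enough, (12) therefore forces $\mathbb E|1+b|\le\frac12$. Hence $\mathbb E|b|\ge\frac12$ and $\mathbb E\|e\|\ge\zeta/C$. The lemma follows from $\|f_T-V\|\ge\|e\|-Q$. ∎

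## C Proof of Theorem 3.3

Here $\gamma=\lambda^{-\alpha}$ with $0<\alpha<1$, so $\gamma^2\lambda^D>1$. Use the coordinates $t=s_1/|s_\perp|$ and $\omega=s_\perp/|s_\perp|$. Then
$$F(t,\omega)=(\lambda t,\omega),\qquad d\mu\propto(1+t^2)^{-(D+1)/2}\,dt\,d\omega,$$
$$\frac{d(\mu\mathrm P)}{d\mu}=\frac1\lambda\Big(\frac{1+t^2}{1+t^2/\lambda^2}\Big)^{(D+1)/2}. \tag{14}$$
This density increases to $\lambda^D$ as $|t|\to\infty$, which verifies (1).

**Smoothness of the two solutions.** With $\eta=\lambda^{-k}$,
$$1-r\circ F^k=\frac{\eta^2|s_\perp|^2}{\eta^2|s_\perp|^2+s_1^2},\qquad r\circ F^{-k}=\frac{\eta^2s_1^2}{\eta^2s_1^2+|s_\perp|^2}.$$
The derivatives of order at most $i$ of the first function are $\mathcal O(\eta^2(\eta+|s_1|)^{-2-i})$. Its $H^i$ norm is therefore $\mathcal O(\eta^{1/2-i})$. Those of the second function are $\mathcal O(\eta^2(\eta+|s_\perp|)^{-2-i})$. Its $H^i$ norm is $\mathcal O(\eta^{D/2-i})$ whenever $i+2>D/2$.

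Apply (F3) to the series for $(1-\gamma)^{-1}-V$ with $(i_0,i_1)=(0,2)$. Apply it to the series for $V^-$ with $(i_0,i_1)=(\lfloor D/2\rfloor-1,D)$. We obtain
$$|V|_{\alpha+1/2}<\infty,\qquad|V^-|_{\sigma_\star}<\infty .$$
Telescoping gives $\delta_{V^-}=0$. Hence $\mathbb EQ\le CK(V^-)\le CN^{-\sigma_\star}$.

**The Bellman error.** Since $F$ is a diffeomorphism and $r$ is smooth, $\|\delta_{\tilde f}\|_{\mathcal H}\le C(1+\|\tilde f\|_{\mathcal H})$. Thus
$$\|\delta_{\tilde f}\|^2\le\|\delta_{\tilde f}\|_-\|\delta_{\tilde f}\|_+\le Q\big(\|\delta_{\tilde f}\|+C(Q+N^{-\kappa})\big).$$
It follows that $\|\delta_{\tilde f}\|+\|\delta_{f_T}\|\le C(Q+N^{-\kappa})$, which proves the first claim.

**The limit.** If $\gamma^4\lambda^{D-1}<1$, then $\alpha+\frac12>\sigma_\star$. Theorem 3.1 with $\sigma=\alpha+\frac12<\kappa$ gives the stated rate.

If $\gamma^4\lambda^{D-1}>1$, then $\alpha+\frac12<\sigma_\star$. In this case we use a stability estimate that propagates outward from the equator.

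**Lemma C.1.** *In this example, every $e\in\mathcal H$ satisfies*
$$\|e\|\le CN^{\alpha+1/2}\big(\|Ae\|+N^{-\kappa}\|e\|_{\mathcal H}\big).$$

Let $h$ attain the minimum in $K(V^-)$, and put $e=\tilde f-h$. Then $Ae=\delta_{\tilde f}-A(h-V^-)$, so the bracket in Lemma C.1 has expectation $\mathcal O(N^{-\sigma_\star})$. Therefore
$$\mathbb E\|f_T-V^-\|\le CN^{\alpha+1/2-\sigma_\star}=CT^{-\vartheta}.\qquad∎$$

### C.1 Proof of Lemma C.1

Let $\epsilon=\|Ae\|+N^{-\kappa}\|e\|_{\mathcal H}$ and $J(\tau)^2=\iint_{|t|\le\tau}e^2\,dt\,d\omega$. By (14), we can fix $\tau_\star\ge\lambda$ and $\rho'>\gamma^{-2}$ with $d(\mu\mathrm P)/d\mu\ge\rho'$ on $\{|t|>\tau_\star\}$. On any fixed bounded range of $t$, the measure $\mu$ is comparable to $dt\,d\omega$.

**Near the equator.** We claim that $J(\lambda/N)\le C\epsilon$. Let $l=\lceil\kappa\rceil$. For $\varphi\in H^\kappa(\mathbb R)$, there is a polynomial $q$ of degree less than $l$ with
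$$\|\varphi-q\|_{L^2(|t|\le\lambda/N)}\le CN^{-\kappa}\|\varphi\|_{H^\kappa}.$$
To see this, split $\varphi$ at frequency $N$. The high part has $L^2$ norm at most $N^{-\kappa}\|\varphi\|_{H^\kappa}$. The $l$-th derivative of the low part has $L^2$ norm at most $N^{l-\kappa}\|\varphi\|_{H^\kappa}$, so its Taylor polynomial serves as $q$.

The map $q\mapsto q-\gamma q(\lambda\,\cdot)$ multiplies $t^i$ by $1-\lambda^{i-\alpha}\ne0$. It is therefore invertible on these polynomials, and it commutes with dilations. Consequently, uniformly in $N$,
$$\|\varphi\|_{L^2(|t|\le\lambda/N)}\le C\|\varphi-\gamma\varphi(\lambda\,\cdot)\|_{L^2(|t|\le1/N)}+CN^{-\kappa}\|\varphi\|_{H^\kappa}.$$
Apply this to $\varphi_\omega(t)=\chi(t)e(t,\omega)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[-\lambda,\lambda]$. The bound $\int\|\varphi_\omega\|_{H^\kappa}^2\,d\omega\le C\|e\|_{H^\kappa}^2$ is immediate for integer orders and follows for $\kappa$ by interpolation. Squaring and integrating over $\omega$ proves the claim.

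**The middle band.** We have $\gamma e(\lambda t,\omega)=e(t,\omega)-Ae(t,\omega)$. For $\tau\le\tau_\star$, a change of variables gives
$$J(\lambda\tau)\le\lambda^{\alpha+1/2}\big(J(\tau)+C\epsilon\big).$$
Iterating $\log_\lambda N+\mathcal O(1)$ times from $\tau=\lambda/N$ yields $J(\tau_\star)\le CN^{\alpha+1/2}\epsilon$.

**The polar caps.** Let $e'=e\,\mathbb 1\{|t|>\tau_\star\}$. The dynamics are deterministic, so $\|\mathrm Pe\|^2=\int e^2\,d(\mu\mathrm P)$. Thus
$$\gamma\sqrt{\rho'}\,\|e'\|\le\gamma\|\mathrm Pe\|\le\|e\|+\epsilon\le\|e'\|+CJ(\tau_\star)+\epsilon .$$
Since $\gamma\sqrt{\rho'}>1$, we get $\|e'\|\le C(J(\tau_\star)+\epsilon)$, and the lemma follows. ∎

## D Proof of Corollary 3.1

Let $\epsilon_B=\min_{h\in\mathcal H_B}\|\delta_h\|$. Under either definition of $f^B$,
$$\mathcal L(f^B,g)\le\tfrac12\epsilon_B^2\qquad\text{for all }g\in\mathcal H_B. \tag{15}$$

Suppose first that $V\in\mathcal H$. For large $B$ we have $\epsilon_B=0$, and (15) forces $\delta_{f^B}$ to be orthogonal to the dense space $\mathcal H$. Then $f^B$ is a bounded solution of the Bellman equation, so $f^B=V$. This agrees with both theorems, since here (4) holds and $f_T\to V$ by (6).

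Otherwise $\epsilon_B>0$ for all $B$, by compactness of $\mathcal H_B$ and uniqueness of the bounded solution. The function $B\mapsto\epsilon_B$ is convex and nonincreasing. Hence $T=B^2/\epsilon_B^2$ increases continuously to infinity. Use this $T$ in the definitions of Section 4, so that $N^{-\kappa}B=\epsilon_B$.

Every $g$ with $\|g\|_+=\epsilon_B$ lies in $\mathcal H_B$, so (15) gives $\|\delta_{f^B}\|_-\le\epsilon_B$. With $\tilde f=f_T=f^B$, we therefore have $Q\le2\epsilon_B$.

On the other hand, every $h\in\mathcal H$ satisfies $\|\delta_h\|\ge\epsilon_B$ or $N^{-\kappa}\|h\|_{\mathcal H}\ge\epsilon_B$. Hence $\epsilon_B\le CK(U)$ whenever $\delta_U=0$, and $f^B$ satisfies the conclusion of Lemma 4.1. The proofs of Theorems 3.2(i) and 3.3 use the algorithm only through that lemma. ∎
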